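\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Gap-free variance and two-sided error bounds for block Krylov trace and log-determinant estimators with a complex Gaussian start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the compression of a Hermitian positive semi-definite matrix $A$ to the block Krylov space of depth $q$ generated by $l$ complex Gaussian vectors. We assume that this space has dimension $ql$ and is not invariant. We prove that the estimator $\log\det(I+T)$ has variance $O(q\min\{q\log 2l,\,l\})$, whatever the order, the norm and the eigenvalue gaps of $A$. Some matrices give variance $\Omega(q\log 2l)$, so the bound has the optimal order when either $q$ or $l$ is fixed. We also prove that the expected error is within $O(q^2\log 2l)$ of an explicit function of the eigenvalues, and that the deviations have exponential tails. The same upper bounds hold for $\Tr(T)$, with deviations multiplied by $O(\|A\|_2\log 2ql)$. The main tool is a dimension-free concentration inequality for homogeneous plurisubharmonic functions of a Gaussian matrix.

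\medskip
\noindent\textbf{Keywords} Randomized algorithm $\cdot$ Block Krylov space $\cdot$ Trace estimator $\cdot$ Log-determinant estimator $\cdot$ Concentration inequality

\noindent\textbf{Mathematics Subject Classification} 68W20 $\cdot$ 65F40 $\cdot$ 60B20 $\cdot$ 60E15
\end{abstract}

\section{Introduction}

Bayesian inverse problems, experimental design and Gaussian process regression all require $\Tr(A)$ or $\log\det(I+A)$ for a large Hermitian positive semi-definite matrix $A$. Often $A$ can only be applied to vectors. Monte Carlo estimators \cite{hutchinson,ubaru} and their variance-reduced forms \cite{hutchpp,cortinovis} average random quadratic forms. For Gaussian vectors, the mean and the variance of such a form are explicit functions of the spectrum.

Saibaba et al.\ \cite{saibaba} took another route. They compressed $A$ to a random subspace with orthonormal basis $Q$ and used
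\[
\Tr(A)\approx\Tr(T),\qquad \log\det(I+A)\approx\log\det(I+T),\qquad T=Q^*AQ .
\]
Li and Zhu \cite{lizhu} chose the block Krylov space ${\rm range}(A\Omega,\dots,A^q\Omega)$, where $\Omega$ has $l$ Gaussian columns. Their bounds need a gap after the $k$th eigenvalue for some $k\le l-2$, and contain a constant that grows with the order of $A$. They left smaller blocks and clustered eigenvalues for future work. Since then, gap-free bounds have been obtained for related low-rank approximations \cite{perssonkressner,troppwebber,perssonchen}, and small blocks have been analyzed \cite{single,blocksize,cluster}. These results bound an error from above. They do not determine the error of $\log\det(I+T)$ on a given matrix, or how much it varies between runs.

Exact descriptions are available in special regimes. Derezi\'nski et al.\ \cite{dllm} estimated the expected projector $QQ^*$ from both sides for $q=1$, under a stable rank assumption. Kuijlaars \cite{kuijlaars} found the limiting distribution of single-vector Ritz values, and Deift and Trogdon \cite{deift} showed that conjugate gradients is almost deterministic on well-conditioned Wishart matrices. Random matrix theory gives limits of normalized log-determinants, for regularized models with bounded variance profiles \cite{hachem} and, through Gurvits's capacity, for matrix-valued semicircular elements \cite{mai}. The difficulty with a Krylov matrix is that its columns are dependent and its condition number can be arbitrarily large. The Carbery--Wright inequality \cite{carbery} applies to every $A$, but bounds the variance of $\log\det(I+T)$ only by $O(q^2l^2)$.

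Here we treat a complex Gaussian $\Omega$ in exact arithmetic, and assume only that the Krylov space has dimension $ql$ and is not invariant. We prove
\[
\Var\big[\log\det(I+T)\big]\le 4q\min\{q(4+\log l),\,5l\}.
\]
The right side does not involve $A$, and the supremum of the left side over $A$ is at least $\frac q5\log 2l$. Thus, at fixed depth, the logarithm of this product of $ql$ dependent factors fluctuates by only $O(\sqrt{\log 2l})$. We then determine the expected error up to an additive $2q^2(4+\log l)$. It is given by two minimization problems over $q\times q$ matrices. For the trace, the deviations acquire a factor $O(\|A\|_2\log 2ql)$. None of these results needs a gap or a target rank. The formula for the expected error is intended for blocks that are wide compared with the depth.

Section \ref{sec:2} fixes the assumptions and lists the standard tools. Section \ref{sec:3} states and proves the bounds. Section \ref{sec:4} gives an example with explicit errors and proves the lower bound on the variance. Section \ref{sec:5} describes what remains open.

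\section{Preliminaries}\label{sec:2}

\subsection{Assumptions}

Let $A\in\C^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The entries of $\Omega\in\C^{n\times l}$ are independent with density $\pi^{-1}e^{-|z|^2}$, and $K=(A\Omega,A^2\Omega,\dots,A^q\Omega)$. If $n_1,n_2,\dots$ are the multiplicities of the distinct nonzero eigenvalues, we assume
\begin{equation}\label{ass}
\sum_b\min\{n_b,l\}>ql .
\end{equation}
The left side is almost surely the dimension of the smallest invariant subspace containing ${\rm range}(A\Omega)$. Lemma \ref{lem:mean} will show that \eqref{ass} forces ${\rm rank}(K)=ql$ almost surely. So \eqref{ass} says exactly that the Krylov space has dimension $ql$ and is not invariant. In the invariant case the eigenvalues of $T$ are not random.

By unitary invariance we take $A=\diag(\lambda_1,\dots,\lambda_n)$. If $g_i^T$ is the $i$th row of $\Omega$, then the $i$th row of $K$ is $r_i^T\otimes g_i^T$, where
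\[
r_i=r(\lambda_i),\qquad r(x)=(x,x^2,\dots,x^q)^T .
\]
Throughout, $\one$ is the vector of ones and
\[
N=ql,\qquad L=4+\log l,\qquad d=\lceil\log_2(2N)\rceil,\qquad \sigma^2=4q\min\{qL,5l\}.
\]

\subsection{Gaussian inequalities and stable polynomials}

Write $\partial_i,\bar\partial_i$ for the Wirtinger derivatives, $|\partial f|^2=\sum_i|\partial_if|^2$ and $\Delta=\sum_i\partial_i\bar\partial_i$. For a standard complex Gaussian vector $v$, integration by parts reads
\begin{equation}\label{ibp}
\E[v_iF(v)]=\E[\bar\partial_iF(v)].
\end{equation}
For real $f$, the logarithmic Sobolev and Poincar\'e inequalities \cite{blm} give
\begin{align}
\E[fe^f]-\E[e^f]\log\E[e^f]&\le\E\big[|\partial f|^2e^f\big],\label{lsi}\\
\Var f&\le\E|\partial f|^2\qquad\text{if }f(-v)=f(v).\label{poin}
\end{align}
The constant in \eqref{poin} is half the usual one, because an even function has no Hermite component of degree one. A smooth real function is \emph{plurisubharmonic} if the matrix $(\partial_i\bar\partial_jf)$ is positive semi-definite. The logarithm of a positive sum of squared moduli of holomorphic functions has this property.

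A real polynomial is \emph{stable} if it is identically zero, or has no zero with all variables in the open upper half-plane. If the matrices $B_i$ are positive semi-definite, then $\det(\sum_iz_iB_i)$ is stable. Stability is preserved by $1+\partial/\partial z_i$ and by fixing a variable at a real value. A nonzero stable polynomial in one variable has only real roots. See \cite{wagner,mss}.

\subsection{Randomized block Krylov space method}

We analyze the following algorithm from \cite{lizhu} without change.
\begin{enumerate}
\item Form $K=(A\Omega,\dots,A^q\Omega)$.
\item Compute an orthonormal basis $Q$ of ${\rm range}(K)$.
\item Return $T=Q^*AQ$.
\end{enumerate}
With $P=QQ^*$, the two errors are
\[
e_{\rm ld}=\log\det(I+A)-\log\det(I+T),\qquad
e_{\rm tr}=\Tr(A)-\Tr(T)=\sum_{i=1}^n\lambda_i(1-P_{ii}).
\]
For $0\le k<n$, let $R_k=\sum_{i\le k}\lambda_i(1-P_{ii})$ be the part of $e_{\rm tr}$ due to the first $k$ eigenvectors. In particular $R_0=0$.

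\section{Deterministic model and error analysis}\label{sec:3}

We first define the quantities that predict the errors, then state the bounds, and then prove them.

\subsection{Deterministic model}

For $w\in(0,\infty)^n$ define
\begin{equation}\label{Psi}
\Psi(w)=\min_{S\succ0}\Big\{\sum_{i=1}^n\log\big(1+w_i\,r_i^TSr_i\big)-l\log\det S\Big\},
\end{equation}
where $S$ is a real symmetric $q\times q$ matrix. The minimum exists by Lemma \ref{lem:min}. The predicted log-determinant error is
\[
\mathcal E=\log\det(I+A)-\Psi(1+\lambda_1,\dots,1+\lambda_n)+\Psi(\one).
\]
Let $S$ be a minimizer for $w=\one$, and put $\alpha_i=r_i^TSr_i/(1+r_i^TSr_i)$. These numbers play the role of the $P_{ii}$. Stationarity gives $\sum_j(1-\alpha_j)r_jr_j^T=lS^{-1}$. Hence $\sum_i\alpha_i=N$ and
\begin{equation}\label{fixed}
\frac{\alpha_i}{1-\alpha_i}=l\,\max_{\phi}\frac{\phi(\lambda_i)^2}{\sum_j(1-\alpha_j)\phi(\lambda_j)^2},
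\end{equation}
where $\phi$ runs over the nonzero real polynomials of degree at most $q$ with $\phi(0)=0$. The analysis in \cite{lizhu} uses one Chebyshev polynomial. In \eqref{fixed} each eigenvalue has its own best polynomial, and the other eigenvalues are discounted by the extent to which they have been captured.

\subsection{Error bounds}

In the next three theorems, $A$ is positive semi-definite, $\Omega$ is complex Gaussian, \eqref{ass} holds, and $0\le k<n$ is arbitrary. The choice $k=0$ gives bounds for $e_{\rm tr}$ itself.

\begin{theorem}[Variance bounds]\label{thm:var}
We have
\[
\Var[e_{\rm ld}]\le\sigma^2,\qquad \Var[e_{\rm tr}-R_k]\le9\lambda_{k+1}^2d^2\sigma^2 .
\]
Conversely, for all $q,l\ge1$, the supremum of $\Var[e_{\rm ld}]$ over all $n$ and all $A$ satisfying \eqref{ass} is at least $\frac q5\log 2l$.
\end{theorem}

\begin{theorem}[Expectation bounds]\label{thm:exp}
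We have
\[
\big|\E[e_{\rm ld}]-\mathcal E\big|\le2q^2L,\qquad
\Big|\E[e_{\rm tr}-R_k]-\sum_{i>k}(1-\alpha_i)\lambda_i\Big|\le5\lambda_{k+1}dq^2L .
\]
\end{theorem}

\begin{theorem}[Concentration bounds]\label{thm:conc}
Let $0<\delta<1$ and $\eta=4q\big(\sqrt{L\log(2/\delta)}+\log(2/\delta)\big)$. With probability at least $1-\delta$,
\[
\big|e_{\rm ld}-\E[e_{\rm ld}]\big|\le\eta,\qquad\text{and hence}\qquad|e_{\rm ld}-\mathcal E|\le2q^2L+\eta .
\]
Likewise, with probability at least $1-\delta$,
\[
\Big|e_{\rm tr}-R_k-\sum_{i>k}(1-\alpha_i)\lambda_i\Big|\le\lambda_{k+1}d\,(5q^2L+2\eta).
\]
\end{theorem}

For comparison, suppose that $l=k+p$ with $p\ge2$, and that $\lambda_k>\lambda_{k+1}$. Let $\mathcal T_{q-1}$ be the Chebyshev polynomial of degree $q-1$, and set
\[
\gamma=\frac{\lambda_{k+1}}{\lambda_k}\,\mathcal T_{q-1}\Big(\frac{2\lambda_k}{\lambda_{k+1}}-1\Big)^{-2}.
\]
The expectation bounds of \cite{lizhu} are
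\[
\E[e_{\rm tr}]\le(1+\gamma C)\sum_{i>k}\lambda_i,\qquad
\E[e_{\rm ld}]\le\sum_{i>k}\big(\log(1+\lambda_i)+\log(1+\gamma C\lambda_i)\big),
\]
with $C$ of order $nl/p^2$. In the concentration bounds there, $C$ also contains the factor $(2/\delta)^{2/(p+1)}$. By Theorem \ref{thm:conc}, any bound on $\E[e_{\rm ld}]$, for any block size, becomes a high-probability bound on adding $\eta$, a quantity that does not depend on $A$.

In this gapped setting $R_k$ is controlled by the standard argument \cite{halko,lizhu}. Let $\phi(x)=x\mathcal T_{q-1}(2x/\lambda_{k+1}-1)$, and let $\Omega_1$ consist of the first $k$ rows of $\Omega$. For $j\le k$, the vector $\phi(A)\Omega\Omega_1^\dagger e_j/\phi(\lambda_j)$ lies in ${\rm range}(K)$ and agrees with the coordinate vector $e_j$ in its first $k$ entries. Since $\E(\Omega_1\Omega_1^*)^{-1}=I/p$, we get $\E[1-P_{jj}]\le\sum_{i>k}\phi(\lambda_i)^2/(p\,\phi(\lambda_j)^2)$. Therefore
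\[
0\le\E[R_k]\le\frac kp\,\gamma\sum_{i>k}\lambda_i .
\]
When this is small, Theorem \ref{thm:exp} replaces the term $\sum_{i>k}\lambda_i$, which does not decrease with $q$, by the two-sided estimate $\sum_{i>k}(1-\alpha_i)\lambda_i$. Here $\sum_{i>k}\alpha_i\ge ql-k$, so the estimate accounts for all the dimensions of the Krylov space.

Our remainders are additive. They determine an error to leading order when it is large compared with the remainder, as in Section \ref{sec:4.1}. For very small errors, upper bounds like those of \cite{lizhu} can be more informative.

\subsection{Proofs of Theorems \ref{thm:var}--\ref{thm:conc}}

The lower bound in Theorem \ref{thm:var} is proved in Section \ref{sec:4.2}. The upper bounds rest on the following inequality, which needs no Krylov structure.

\begin{theorem}\label{thm:gen}
Let $A_1,\dots,A_q$ be arbitrary complex matrices of the same size with $n$ columns, and let $\Omega\in\C^{n\times l}$ be standard complex Gaussian. Suppose that $Y=(A_1\Omega,\dots,A_q\Omega)$ has full column rank almost surely. Then $\varphi=\log\det(Y^*Y)$ satisfies
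\begin{align}
\Var\varphi&\le q^2\Big(\frac{\pi^2}6+\sum_{j=1}^{l-1}\frac1j\Big)\le q^2L,\label{g1}\\
\log\E e^{\theta(\varphi-\E\varphi)}&\le\theta^2q^2L\qquad\text{for }|\theta|\le\frac1{2q},\label{g2}\\
0\le\log\E e^{\varphi}-\E\varphi&\le q^2\log l+q\log5q.\label{g3}
\end{align}
\end{theorem}

The leading term $q^2\log l$ in \eqref{g1} is attained by $Y=I_q\otimes\Omega$ with $n=l$. Applied with a single matrix $A_1$, the theorem also bounds the variance of the log-determinant estimator of \cite{saibaba} by $4L$ for a complex Gaussian start, however many subspace iterations are used.

\subsubsection{Concentration of Gram determinants}

For $n\ge m+2$, let $\mathcal P(n,m)$ be the set of smooth plurisubharmonic functions $\varphi$ on the $n\times m$ matrices of full rank such that
\begin{equation}\label{hom}
\varphi(\Omega X)=\varphi(\Omega)+q\log|\det X|^2\qquad\text{for all invertible }X\in\C^{m\times m}.
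\end{equation}
For such a function define
\[
\psi(v)=\E\,\varphi(v,G),\qquad v\in\C^n\setminus\{0\},
\]
where $G$ is an $n\times(m-1)$ standard complex Gaussian matrix. For $m=1$ this means $\psi=\varphi$.

We first justify the calculus used below. The function $\varphi-q\log\det(\Omega^*\Omega)$ is a smooth function of the subspace ${\rm range}(\Omega)$. Averaging over the subspaces that contain $v$ shows that $\psi(v)-q\log\|v\|_2^2$ is a smooth function of the line through $v$. By \eqref{hom} and compactness, the derivatives of $\varphi$ of order $j\ge1$ are $O(\|\Omega^\dagger\|_2^j)$, and those of $\psi$ are $O(\|v\|_2^{-j})$. Since $n\ge m+2$, we have $\E\|\Omega^\dagger\|_2^4<\infty$. Almost every real coordinate line misses the rank-deficient matrices, so the derivatives of order at most two are also weak derivatives. We may therefore integrate by parts and, for almost every $v$, differentiate $\psi$ under the expectation.

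The key step is that averaging over $m-1$ columns makes the gradient small compared with the Laplacian.

\begin{lemma}\label{lem:grad}
If $\varphi\in\mathcal P(n,m)$, then $(m-1)|\partial\psi|^2\le q\,\Delta\psi$ almost everywhere.
\end{lemma}

\begin{proof}
For $m=1$ the claim is $\Delta\varphi\ge0$. Let $m\ge2$ and $\Omega=(v,G)$, and take expectations over $G$ only. Write $\partial_{ic}$ for the derivative with respect to $\Omega_{ic}$. Differentiating \eqref{hom} at $X=I$ gives
\begin{equation}\label{euler}
\sum_i\Omega_{ic}\,\partial_{ic'}\varphi=q\,\delta_{cc'},\qquad1\le c,c'\le m .
\end{equation}
The $m\times m$ matrix $M_{cc'}=\sum_i\partial_{ic}\bar\partial_{ic'}\varphi$ is positive semi-definite, and $\E M_{11}=\Delta\psi(v)$. Fix a unit vector $u\in\C^n$ and put
\[
\xi_c=\sum_iu_i\,\partial_{ic}\varphi\quad(1\le c\le m),\qquad y_c=\sum_i\bar u_i\,\Omega_{ic}\quad(2\le c\le m).
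\]
The $y_c$ are independent standard complex Gaussians, with $\bar\partial_{ic}\bar y_c=u_i$ and $\bar\partial_{ic}y_{c'}=0$.

Take $c'=1$ and $c\ge2$ in \eqref{euler}, multiply by $\bar y_c$, and apply \eqref{ibp}. This gives $0=\E\xi_1+\E[\bar y_cM_{1c}]$. Summing over $c$,
\begin{equation}\label{w1}
(m-1)\,\E\xi_1=-\E\sum_{c\ge2}\bar y_cM_{1c}.
\end{equation}
Next take $c,c'\ge2$ in \eqref{euler}, multiply by $y_{c'}\bar y_c$, and apply \eqref{ibp}:
\[
q\,\delta_{cc'}=\E[y_{c'}\xi_{c'}]+\E[y_{c'}\bar y_cM_{c'c}].
\]
By \eqref{ibp} and plurisubharmonicity, $\E[y_{c'}\xi_{c'}]=\E\sum_{i,j}u_i\bar u_j\,\partial_{ic'}\bar\partial_{jc'}\varphi\ge0$. Hence
\begin{equation}\label{w2}
\E\sum_{c,c'\ge2}y_{c'}\bar y_cM_{c'c}\le q(m-1).
\end{equation}
Apply the Cauchy--Schwarz inequality to \eqref{w1}, first for the form $M$ and then for the expectation. With \eqref{w2} we obtain
\[
(m-1)^2|\E\xi_1|^2\le\E M_{11}\cdot q(m-1).
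\]
Finally $\E\xi_1=\sum_iu_i\partial_i\psi(v)$, and we maximize over $u$.
\end{proof}

\begin{lemma}\label{lem:col}
Let $\varphi\in\mathcal P(n,m)$ and let $v$ be standard complex Gaussian. Put $\kappa(\theta)=\log\E e^{\theta(\psi-\E\psi)}$ and $a=\theta q$. If $m\ge2$, then
\[
\Var\psi\le\frac{q^2}{m-1},\qquad\kappa(\theta)\le a\log\Big(1+\frac a{m-1}\Big)\quad\text{for }a\ge-\tfrac12 .
\]
If $m=1$, then
\[
\Var\psi\le\frac{\pi^2q^2}6,\qquad\kappa(\theta)\le\log\frac{\pi a}{\sin\pi a}\quad\text{for }|a|\le\tfrac12,\qquad\kappa(1)\le q\log5q .
\]
\end{lemma}

\begin{proof}
Since $\psi(tv)=\psi(v)+q\log|t|^2$, the function $\psi$ is even and $\sum_iv_i\partial_i\psi=q$. By \eqref{ibp} and Lemma \ref{lem:grad}, for $a\ge-\frac12$,
\[
q\,\E e^{\theta\psi}=\E\big[(\Delta\psi+\theta|\partial\psi|^2)e^{\theta\psi}\big]\ge\frac{m-1+a}q\,\E\big[|\partial\psi|^2e^{\theta\psi}\big].
\]
For $m\ge2$, taking $\theta=0$ and using \eqref{poin} gives the variance bound. Applying \eqref{lsi} to $f=\theta\psi$ gives
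\begin{equation}\label{herbst}
\frac{\rm d}{{\rm d}\theta}\,\frac{\kappa(\theta)}\theta\le\frac{q^2}{m-1+\theta q}\qquad\text{whenever }m-1+\theta q>0 .
\end{equation}
As $\kappa(\theta)/\theta\to0$ when $\theta\to0$, integration between $0$ and $\theta$ completes the case $m\ge2$. This last step is Herbst's argument \cite{blm}.

Let $m=1$, and let $v'$ be an independent copy of $v$. Given $v$ and $v'$, the Riesz representation on the Riemann sphere yields
\[
\psi(z_1v+z_2v')={\rm const}+q\int\log|\zeta^*z|^2\,{\rm d}\mu(\zeta),\qquad z\in\C^2\setminus\{0\},
\]
for a probability measure $\mu$ on the unit vectors of $\C^2$. The law of $(v,v')$ is unchanged by right multiplication with an independent Haar unitary matrix $U$ of order two. Thus $\psi(v)-\psi(v')$ is distributed as $q\int\log\frac{B_\zeta}{1-B_\zeta}\,{\rm d}\mu(\zeta)$, where each $B_\zeta=|\zeta^*Ue_1|^2$ is uniform on $[0,1]$. For a uniform variable $B$,
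\[
\E\log^2\frac B{1-B}=\frac{\pi^2}3,\qquad\E\Big(\frac B{1-B}\Big)^a=\frac{\pi a}{\sin\pi a}.
\]
Also $\Var\psi=\frac12\E(\psi(v)-\psi(v'))^2$ and $e^{\kappa(\theta)}\le\E e^{\theta(\psi(v)-\psi(v'))}$. Jensen's inequality for $\mu$ now gives the first two claims. Integrating \eqref{herbst} from $1/(2q)$ to $1$ gives $\kappa(1)\le2q\log(\pi/2)+q\log2q\le q\log5q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Append two Gaussian rows to $\Omega$ and two zero columns to each $A_j$, so that $n\ge l+2$. For $\varepsilon>0$ set
\[
\varphi_\varepsilon=\log\det\big(Y^*Y+\varepsilon I_q\otimes\Omega^*\Omega\big).
\]
This is the log Gram determinant of a matrix that depends linearly on $\Omega$, so it is plurisubharmonic by the Cauchy--Binet formula. Replacing $\Omega$ by $\Omega X$ multiplies that matrix by $I_q\otimes X$. Hence $\varphi_\varepsilon\in\mathcal P(n,l)$.

Reveal the columns of $\Omega$ one at a time, and suppose that $l-m$ are known. By \eqref{hom}, $\varphi_\varepsilon$ depends on the other $m$ columns only through their projections onto the orthogonal complement of the known ones. These projections are standard Gaussian, and as a function of them $\varphi_\varepsilon$ belongs to $\mathcal P(n-l+m,m)$. The next increment of the Doob martingale is therefore a variable $\psi-\E\psi$ covered by Lemma \ref{lem:col}.

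Summing the variances over $m=l,\dots,1$ gives \eqref{g1}. For $|a|\le\frac12$ and $j\ge1$,
\[
\log\frac{\pi a}{\sin\pi a}\le2a^2,\qquad a\log\Big(1+\frac aj\Big)\le\frac{a^2}{j-1/2},\qquad\sum_{j=1}^{l-1}\frac1{j-1/2}\le2+\log l .
\]
Multiplying the conditional exponential moments gives \eqref{g2}. For $\theta=1$, the inequality $\log(1+q/j)\le q\log(1+1/j)$ gives the upper bound in \eqref{g3}. The lower bound is Jensen's inequality.

As $\varepsilon\downarrow0$, the functions $\varphi_\varepsilon$ decrease to $\varphi$. Logarithms of nonzero polynomials are square integrable, so the convergence also holds in $L^2$. The bounds pass to the limit, the exponential ones by Fatou's lemma.
\end{proof}

\subsubsection{Bounds for the log-determinant estimator}

For $w\in(0,\infty)^n$ put $a_i=\sqrt{w_i}\,r_i$ and $\tau(w)=\det(K^*\diag(w)K)$.

\begin{lemma}\label{lem:min}
Under \eqref{ass}, the minimum in \eqref{Psi} is attained.
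\end{lemma}

\begin{proof}
Any $q$ vectors $r(x)$ with distinct nonzero $x$ are linearly independent. A subspace of $\R^q$ of dimension $j\ge1$ is thus orthogonal to $r(x)$ for at most $q-j$ such values of $x$. By \eqref{ass}, more than $jl$ of the $a_i$ have a nonzero projection on it. By compactness there is $c>0$ such that, for every such subspace, more than $jl$ of these projections have squared norm at least $c$.

Let $S$ have eigenvalues $t_1\ge\dots\ge t_q$. For each $j$, at least $jl+1$ indices then satisfy $a_i^TSa_i\ge ct_j$. The objective in \eqref{Psi} is therefore at least $\log(1+ct_1)+l\sum_j\log(c+1/t_j)$. This tends to infinity as $t_1\to\infty$ or $t_q\to0$.
\end{proof}

The lower bound in the next lemma uses the capacity method of Gurvits \cite{gurvits}, in the fractional form developed by Anari and Oveis Gharan \cite{anari}.

\begin{lemma}\label{lem:mean}
Under \eqref{ass},
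\[
0\le\log\E\tau(w)-\Psi(w)-N\log(l/e)\le q+\tfrac12q^2\log(l+1).
\]
\end{lemma}

\begin{proof}
For a set $J$ of $N$ indices, let $D_J$ be the determinant with rows $a_i^T\otimes g_i^T$, $i\in J$. Then $\tau(w)=\sum_J|D_J|^2$. Expand $D_J$ along the $l$ groups of $q$ columns generated by the columns of $\Omega$. The Gaussian monomials that occur are orthonormal, so
\begin{equation}\label{part}
\E|D_J|^2=\sum_{(J_1,\dots,J_l)}\ \prod_{c=1}^l\det(a_i:i\in J_c)^2 ,
\end{equation}
where the sum is over ordered partitions of $J$ into sets of size $q$.

\emph{Upper bound.} Let $\epsilon\in(\C^q)^{\otimes q}$ be the Levi-Civita tensor and $E=\epsilon^{\otimes l}$, so that $\|E\|_2^2=(q!)^l$. The right side of \eqref{part} is $x^*Ox$, where
\[
x=\bigotimes_{i\in J}a_i,\qquad O=(q!)^{-l}\sum_{\rho\in S_N}(\rho E)(\rho E)^*
\]
and $\rho$ permutes the tensor factors. The operator $O$ commutes with $S_N$ and has trace $N!$. Its range lies in the subspace on which $GL_q$ acts by $\det^l$. By Schur--Weyl duality and the hook length formula \cite{fulton}, this subspace is an irreducible $S_N$-module of dimension $N!/h$, where $h=\prod_{j=0}^{q-1}(l+j)!/j!$. By Schur's lemma, $O$ is $h$ times an orthogonal projector. Hence
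\[
\E\tau(w)\le h\sum_J\prod_{i\in J}\|a_i\|_2^2\le h\prod_i(1+\|a_i\|_2^2).
\]
Replacing each $a_i$ by $S^{1/2}a_i$ multiplies $\tau(w)$ by $(\det S)^l$, so $\E\tau(w)\le he^{\Psi(w)}$. The estimate $(l+j)!/j!\le l!\,(l+1)^j\le e\sqrt l\,(l/e)^l(l+1)^j$ gives the upper bound.

\emph{Lower bound.} Define
\[
p_0(z)=\det\Big(\sum_iz_ia_ia_i^T\Big)^l,\qquad p_i=\Big(1+\frac{\partial}{\partial z_i}\Big)p_{i-1}\Big|_{z_i=0}.
\]
These polynomials are stable and have nonnegative coefficients. By the Cauchy--Binet formula, \eqref{part} is the coefficient of $\prod_{i\in J}z_i$ in $p_0$. Thus $p_n=\E\tau(w)$.

A stable univariate polynomial $f$ with nonnegative coefficients satisfies
\begin{equation}\label{uni}
f(0)+f'(0)\ge e^{-\beta}(1-\beta)^{\beta-1}\inf_{z>0}f(z)z^{-\beta},\qquad0\le\beta<1 .
\end{equation}
This is immediate if $\beta=0$ or $f(0)=0$. Otherwise let $b=f'(0)/f(0)$. The roots of $f$ are negative, so $f(z)\le f(0)e^{bz}$ for $z>0$, and the infimum is at most $f(0)(eb/\beta)^\beta$. The weighted arithmetic--geometric mean inequality gives $1+b\ge(1-\beta)^{\beta-1}(b/\beta)^\beta$, which proves \eqref{uni}.

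Let $S$ minimize \eqref{Psi}, and put $s_i=a_i^TSa_i$ and $\beta_i=s_i/(1+s_i)$. Stationarity gives $\sum_i(1-\beta_i)a_ia_i^T=lS^{-1}$ and $\sum_i\beta_i=N$. Apply \eqref{uni} in each variable in turn, with the later variables positive. This yields
\[
p_n\ge e^{-N}\prod_i(1+s_i)^{1-\beta_i}\ \inf_{z>0}\,p_0(z)\prod_iz_i^{-\beta_i}.
\]
The logarithm of the function under the infimum is convex in $(\log z_i)_i$. It is stationary at $z_i=1-\beta_i$, because there $z_i\,\partial\log p_0/\partial z_i=(1-\beta_i)s_i=\beta_i$. So the infimum equals $l^N(\det S)^{-l}\prod_i(1+s_i)^{\beta_i}$, and $p_n\ge(l/e)^Ne^{\Psi(w)}$.
\end{proof}

In particular $\tau(w)$ is a nonzero polynomial, so $K$ has full column rank almost surely. Define
\[
Z(w)=\log\det(Q^*\diag(w)Q)=\log\tau(w)-\log\tau(\one).
\]

\begin{lemma}\label{lem:Z}
For every $w\in(0,\infty)^n$,
\begin{align}
\Var Z(w)&\le\sigma^2,\label{z1}\\
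\big|\E Z(w)-\Psi(w)+\Psi(\one)\big|&\le2q^2L,\label{z2}\\
\log\E e^{\theta(Z(w)-\E Z(w))}&\le4\theta^2q^2L\qquad\text{for }|\theta|\le\frac1{4q}.\label{z3}
\end{align}
\end{lemma}

\begin{proof}
Theorem \ref{thm:gen} applies to $\log\tau(w)$, with $A_j=\diag(w)^{1/2}A^j$. The Cauchy--Schwarz inequality and \eqref{g2} give \eqref{z3}. By \eqref{g3} and Lemma \ref{lem:mean}, the number $\E\log\tau(w)-\Psi(w)$ lies in an interval that does not depend on $w$ and has length
\[
q^2\log l+q\log5q+q+\tfrac12q^2\log(l+1)\le2q^2L .
\]
This gives \eqref{z2}. In view of \eqref{g1}, the bound \eqref{z1} follows once we show $\Var\log\tau(w)\le5N$ for every $w$.

Fix all rows of $\Omega$ except the $i$th. Then $\tau(w)=t_0+g_i^*Cg_i$ with $t_0\ge0$ and $C\succeq0$. The $i$th leverage score of $\diag(w)^{1/2}K$ is $h_i=g_i^*Cg_i/\tau(w)$. We claim that, conditionally, $\Var\log\tau(w)\le5\,\E h_i$.

We may assume $C\ne0$. By \eqref{g1} with $q=l=1$, we have $\Var\log(g_i^*Cg_i)\le\pi^2/6$. This settles the case $t_0=0$, in which $h_i=1$. Otherwise put $s=g_i^*Cg_i/t_0$ and $t=\E s$, so that $\Var s\le t^2$. The function $\log(1+s)$ is $1$-Lipschitz both in $s$ and in $\log s$. Hence
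\[
\Var\log(1+s)\le\min\Big\{t^2,\frac{\pi^2}6\Big\}\le\frac{5t}{1+2t}\le\frac{5(\E s)^2}{\E[s(1+s)]}\le5\,\E\frac s{1+s},
\]
which is the claim. Since $\sum_ih_i=N$, the Efron--Stein inequality \cite{blm} gives $\Var\log\tau(w)\le5N$.
\end{proof}

For $w_i=1+\lambda_i$ we have $Z(w)=\log\det(I+T)$. So \eqref{z1} and \eqref{z2} are the log-determinant bounds of Theorems \ref{thm:var} and \ref{thm:exp}. Put $x=\log(2/\delta)$. Markov's inequality and \eqref{z3}, with $\theta=\pm\min\{\sqrt x/(2q\sqrt L),\,1/(4q)\}$, give
\begin{equation}\label{tail}
\mathbb P\big(|Z(w)-\E Z(w)|>4q(\sqrt{Lx}+x)\big)\le2e^{-x}=\delta .
\end{equation}
This is the first part of Theorem \ref{thm:conc}.\qed

\subsubsection{Bounds for the trace estimator}

The bounds are trivial if $\lambda_{k+1}=0$. Otherwise put $b_i=0$ for $i\le k$ and $b_i=\lambda_i/\lambda_{k+1}$ for $i>k$. Then
\begin{equation}\label{red}
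e_{\rm tr}-R_k-\sum_{i>k}(1-\alpha_i)\lambda_i=-\lambda_{k+1}\sum_ib_i(P_{ii}-\alpha_i).
\end{equation}
For $-1<z<1$ define
\[
F(z)=Z(\one+zb)=\log\det\big(I+zQ^*\diag(b)Q\big),\qquad H(z)=\Psi(\one+zb)-\Psi(\one).
\]
Call a power series $\sum_{j\ge1}c_jz^j$ \emph{admissible} if $|c_j|\le N/j$ for all $j$. The function $F$ is admissible, and $F'(0)=\sum_ib_iP_{ii}$.

The function $H$ is also admissible. To see this, repeat every $\lambda_i$ and $b_i$ exactly $s$ times and use block size $sl$. Assumption \eqref{ass} persists, and $\Psi$ is multiplied by $s$. If $F_s$ is the function $F$ of the enlarged problem, then \eqref{z2} gives
\[
\big|s^{-1}\E F_s(z)-H(z)\big|\le2q^2(4+\log sl)/s\longrightarrow0\qquad(s\to\infty).
\]
Each $s^{-1}\E F_s$ is admissible. Passing to a subsequence along which all the coefficients converge shows that $H$ is admissible. Next, insert the minimizer for $w=\one$ into the definition of $\Psi(\one+zb)$. This gives $H(z)\le\sum_i\log(1+zb_i\alpha_i)$, with equality at $z=0$. Hence $H'(0)=\sum_ib_i\alpha_i$.

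Bernstein's inequality says that $|f'(0)|\le2d\max_{[-1/2,1/2]}|f|$ for polynomials $f$ of degree at most $d$. By the Hahn--Banach theorem there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2d$, such that $f'(0)=\int f\,{\rm d}\mu$ for these polynomials. For an admissible series $f$, truncation at degree $d$ then gives
\[
\Big|f'(0)-\int f\,{\rm d}\mu\Big|\le2d\sum_{j>d}\frac{N2^{-j}}j\le2N2^{-d}\le1 .
\]
Thus $\sum_ib_iP_{ii}$ is within $1$ of $X=\int F\,{\rm d}\mu$, and $\sum_ib_i\alpha_i$ is within $1$ of $\int H\,{\rm d}\mu$.

By \eqref{z1} and Minkowski's inequality, the standard deviation of $\sum_ib_iP_{ii}$ is at most $2d\sigma+1\le3d\sigma$. By \eqref{z2},
\[
\Big|\sum_ib_i(P_{ii}-\alpha_i)-(X-\E X)\Big|\le4dq^2L+2\le5dq^2L .
\]
Finally, Jensen's inequality shows that $(X-\E X)/(2d)$ satisfies the exponential moment bound \eqref{z3}. As in \eqref{tail}, $|X-\E X|\le2d\eta$ with probability at least $1-\delta$. These three estimates and \eqref{red} give the trace bounds of Theorems \ref{thm:var}--\ref{thm:conc}.\qed

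\section{Examples}\label{sec:4}

For distinct positive numbers $x_b$ we use the notation
\begin{equation}\label{cb}
c_b=\Big(x_b\prod_{b'\ne b}(x_b-x_{b'})\Big)^{-1}.
\end{equation}
If there are $M$ such numbers, then $\sum_bc_bx_b^j=0$ for $1\le j<M$, because this sum is a divided difference of order $M-1$ of $x^{j-1}$.

\subsection{Matrices with explicit errors}\label{sec:4.1}

Let $A$ have $q+1$ distinct positive eigenvalues $x_0,\dots,x_q$, each of multiplicity $l$. There is no gap at any $k<l$, so the bounds of \cite{lizhu} do not apply. Take weights $w_b$ that are constant on each eigenspace, let $S$ minimize \eqref{Psi}, and put $\pi_b=(1+w_br(x_b)^TSr(x_b))^{-1}$.

Stationarity gives $S^{-1}=\sum_b\pi_bw_br(x_b)r(x_b)^T$. So $1-\pi_b$ is the $b$th leverage score of the $(q+1)\times q$ matrix with rows $\sqrt{\pi_bw_b}\,r(x_b)^T$. The left null vector of this matrix has entries $c_b/\sqrt{\pi_bw_b}$. It follows that $\sum_b\pi_b=1$ and that $\pi_b$ is proportional to $|c_b|w_b^{-1/2}$. The Cauchy--Binet formula now gives
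\[
\Psi(w)={\rm const}+l\sum_b\log w_b+2l\log\sum_b|c_b|w_b^{-1/2}.
\]
For fixed $q$ and $\delta$, Theorem \ref{thm:conc} therefore shows that each of the following holds with probability at least $1-\delta$:
\[
e_{\rm ld}=-2l\log\frac{\sum_b|c_b|(1+x_b)^{-1/2}}{\sum_b|c_b|}+O(\log 2l),\qquad
e_{\rm tr}=l\,\frac{\sum_b|c_b|x_b}{\sum_b|c_b|}+O(\lambda_1\log^22l).
\]
The main terms are linear in $l$. The implied constants do not depend on the $x_b$, however close together they are.

\subsection{Matrices with large variance}\label{sec:4.2}

We now prove the lower bound in Theorem \ref{thm:var}. Variance is lower semicontinuous under convergence in distribution. Multiplying $A$ by $s>0$ leaves the Krylov space unchanged, and $\log\det(I+sT)-N\log s\to\log\det T$ as $s\to\infty$. It therefore suffices to bound the variance of limits of $\log\det T$, up to additive constants.

Let $W=G^*G$ for an $l\times l$ standard complex Gaussian matrix $G$, and let $W'$ be an independent copy. The determinants of $W$ and $W+W'$ are products of independent gamma variables with shapes $1,\dots,l$ and $l+1,\dots,2l$, respectively \cite{goodman}. The logarithm of a gamma variable of shape $m$ has variance $\sum_{j\ge m}j^{-2}$, which lies between $1/m$ and $1/(m-\frac12)$. Hence
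\[
V:=\Var\log\det W\ge\max\{\pi^2/6,\ \log2l\},\qquad\Var\log\det(W+W')\le\log2 .
\]
Since $\det(W^{-1}+W'^{-1})=\det(W+W')/(\det W\det W')$, the triangle inequality in $L^2$ gives
\begin{equation}\label{pair}
\Var\log\det(W^{-1}+W'^{-1})\ge\big(\sqrt{2V}-\sqrt{\log2}\big)^2\ge V/2 .
\end{equation}

\emph{First family.} Let $A$ have the eigenvalue $1$ with multiplicity $l$, and the eigenvalues $\varepsilon,2\varepsilon,\dots,q\varepsilon$, each with multiplicity $n'=\lceil\varepsilon^{-2q-1/2}\rceil$. Rescale the columns of $K$ so that $r(\lambda_i)$ becomes $r(\lambda_i/\varepsilon)$. For $j=0,1$,
\[
K^*A^jK=n'\varepsilon^j\big(H_j\otimes I_l+o(1)\big)+r(1/\varepsilon)r(1/\varepsilon)^T\otimes W,\qquad H_j=\sum_{b=1}^qb^jr(b)r(b)^T\succ0,
\]
where $o(1)$ tends to zero in probability as $\varepsilon\to0$. Since $\varepsilon^qr(1/\varepsilon)\to e_q$, the determinant equals a deterministic factor times
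\[
(1+o(1))\det\Big(I_l+\varepsilon^{1/2-j}\big((e_q^TH_j^{-1}e_q)I_l+o(1)\big)W\Big).
\]
As $\det T=\det(K^*AK)/\det(K^*K)$, the variable $\log\det T$ converges to $\log\det W$ up to constants. The limit has variance $V$.

\emph{Second family.} Let $q\ge3$ and $m=\lfloor q/3\rfloor$. Let $A$ have $q+m$ distinct positive eigenvalues $x_b$, each of multiplicity $l$. Let $G_b$ be the corresponding blocks of $\Omega$, and $W_b=G_b^*G_b$. By the identity after \eqref{cb} and a dimension count, the orthogonal complement of ${\rm range}(K)$ consists of the vectors with blocks $c_bG_b^{-*}f(x_b)$, where $f$ is a $\C^l$-valued polynomial of degree less than $m$. Jacobi's identity $\det(Q^*AQ)=\det A\cdot\det(Q_\perp^*A^{-1}Q_\perp)$ then gives
\[
\det T=\det A\cdot\frac{\det(\mu_{i+j-1})_{0\le i,j<m}}{\det(\mu_{i+j})_{0\le i,j<m}},\qquad\mu_j=\sum_bc_b^2x_b^jW_b^{-1}.
\]
Fix $R>1$. Let $4m$ of the eigenvalues form the pairs $R^{2s}$ and $R^{2s}+t\delta_s$ for $-1\le s\le2m-2$, and keep the other $q-3m$ fixed at different points. As $t\to0$, the number $t^2c_b^2$ tends to zero for the unpaired eigenvalues. For both members of pair $s$ it tends to the same positive multiple of $\delta_s^{-2}$. Choose $\delta_s$ to make this limit $R^{-s^2}$. Then
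\[
t^2\mu_j\longrightarrow R^{j^2}\sum_sR^{-(s-j)^2}M_s,
\]
where the $M_s$ are independent copies of $W^{-1}+W'^{-1}$.

For $\nu\in\{-1,0\}$, scale block row and block column $i$ of the limiting matrix $(t^2\mu_{i+j+\nu})$ by $R^{-(2i+\nu)^2/2}$. Its $(i,j)$ block becomes $R^{-(i-j)^2}(M_{i+j+\nu}+O(1/R))$. Letting $R\to\infty$, we find that $\log\det T$ converges, up to constants, to $\sum_s(-1)^{s+1}\log\det M_s$. This sum has $2m$ independent terms, so by \eqref{pair} its variance is at least $mV$.

Both families satisfy \eqref{ass}. Since $\max\{1,\lfloor q/3\rfloor\}\ge q/5$, the proof of Theorem \ref{thm:var} is complete.\qed

\section{Concluding remarks}\label{sec:5}

With a complex Gaussian start and under \eqref{ass}, the block Krylov log-determinant estimator of fixed depth equals a deterministic function of the spectrum up to a term that is logarithmic in the block size. The same holds for the trace, up to $\|A\|_2$ times a squared logarithm. An error well above these levels is bias, and repeating the run will not reduce it. The formulas use the eigenvalues of $A$, so they serve to analyze the estimators and do not directly correct them.

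Three questions are left open. First, when $q$ and $l$ both grow, the worst-case variance is located only between the orders $q\log2l$ and $q\min\{q\log2l,l\}$. We expect the lower order to be correct. Since Theorem \ref{thm:gen} is sharp for general $A_1,\dots,A_q$, a proof must use more of the structure of the powers of $A$. Second, we do not know whether the logarithmic factors in the trace bounds are necessary. Third, Lemma \ref{lem:grad} depends on plurisubharmonicity, and our proofs do not cover a real Gaussian start.

\begin{thebibliography}{99}\small
\bibitem{anari} N. Anari, S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization. STOC (2017).
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities. Oxford University Press (2013).
\bibitem{carbery} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8 (2001).
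\bibitem{blocksize} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao, Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
\bibitem{cortinovis} A. Cortinovis, D. Toni, Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778.
\bibitem{deift} P. Deift, T. Trogdon, The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. Quart. Appl. Math. 79 (2021).
\bibitem{dllm} M. Derezi\'nski, F. Liang, Z. Liao, M. W. Mahoney, Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS (2020).
\bibitem{fulton} W. Fulton, J. Harris, Representation Theory: A First Course. Springer (1991).
\bibitem{goodman} N. R. Goodman, The distribution of the determinant of a complex Wishart distributed matrix. Ann. Math. Statist. 34 (1963).
\bibitem{gurvits} L. Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. Electron. J. Combin. 15 (2008).
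\bibitem{hachem} W. Hachem, P. Loubaton, J. Najim, Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab. 17 (2007).
\bibitem{halko} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness. SIAM Rev. 53 (2011).
\bibitem{hutchinson} M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Stat. Simul. Comput. 18 (1989).
\bibitem{kuijlaars} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method? SIAM J. Matrix Anal. Appl. 22 (2000).
\bibitem{lizhu} H. Li, Y. Zhu, Randomized block Krylov space methods for trace and log-determinant estimators. arXiv:2003.00212.
\bibitem{mai} T. Mai, R. Speicher, Fuglede--Kadison determinants of matrix-valued semicircular elements. Preprint (2024).
\bibitem{mss} A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. Ann. of Math. 182 (2015).
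\bibitem{single} R. A. Meyer, C. Musco, C. Musco, On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA (2024).
\bibitem{hutchpp} R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, Hutch++: optimal stochastic trace estimation. SOSA (2021).
\bibitem{perssonchen} D. Persson, T. Chen, C. Musco, Randomized block-Krylov subspace methods for low-rank approximation of matrix functions. arXiv:2502.01888.
\bibitem{perssonkressner} D. Persson, D. Kressner, Randomized low-rank approximation of monotone matrix functions. SIAM J. Matrix Anal. Appl. 44 (2023).
\bibitem{saibaba} A. K. Saibaba, A. Alexanderian, I. C. F. Ipsen, Randomized matrix-free trace and log-determinant estimators. Numer. Math. 137 (2017).
\bibitem{cluster} Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.
\bibitem{troppwebber} J. A. Tropp, R. J. Webber, Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. arXiv:2306.12418.
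\bibitem{ubaru} S. Ubaru, J. Chen, Y. Saad, Fast estimation of ${\rm tr}(f(A))$ via stochastic Lanczos quadrature. SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{wagner} D. G. Wagner, Multivariate stable polynomials: theory and applications. Bull. Amer. Math. Soc. 48 (2011).
\end{thebibliography}
\end{document}
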